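# Pac-Learning Recursive Logic Programs: Efficient Pure Prolog Hypotheses Are Monotone Circuits, and Are NP-Hard to Find

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learners that may output any negation-free Prolog program, with function symbols and invented predicates of any arity, when examples are sets of facts and the program must run efficiently. We show that under top-down, bottom-up or tabled evaluation without subsumption, such a program can be compiled into a monotone circuit. The circuit has size polynomial in the running time and the number of possible facts. Hence polynomial-time pure Prolog, so evaluated, defines exactly the Datalog queries on ordered instances, and perfect matching requires time $2^{n^{\Omega(1)}}$. We then prove a lower bound on the number of intermediate results in a failing computation. It holds for programs of unlimited size, in a model that no circuit of polynomial size can simulate. Finally, we apply it to programs with two closed recursive determinate clauses of depth one, of which one clause is known. These are pac-learnable by efficiently executed negation-free programs if and only if NP = RP.

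## 1. Introduction

A system that synthesizes logic programs from examples need not return a program of the same form as its target. It may add clauses, invent predicates, or build lists and trees to hold intermediate results. Since definite clauses can simulate a Turing machine (Tärnlund, 1977), this freedom appears to be almost unlimited.

Cohen (1995a) showed that one constant-depth determinate clause with a constant number of closed recursive calls is efficiently learnable. A companion paper (Cohen, 1995b) showed that several larger classes are as hard to predict as DNF, or are hard under cryptographic assumptions. It is not known how to derive such conclusions from a worst-case assumption like NP ≠ RP. The classical worst-case arguments (Pitt & Valiant, 1988) instead restrict the form of the hypothesis, and so say nothing about a learner that may write arbitrary programs.

The goal of this paper is to analyze that learner. We keep Cohen's model, in which an example is described by a set of facts. We ask only that the hypothesis be a definite program, and that an interpreter run it in polynomial time. There are three results.

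1. **Efficient programs are monotone circuits** (Theorem 1). For three standard interpreters, a program that fails within $T$ steps can be replaced by a monotone circuit of size polynomial in $T$ and the number of possible facts. Function symbols therefore add nothing to Datalog in polynomial time on ordered instances. Every lower bound for monotone circuits also becomes an unconditional lower bound on the running time of pure Prolog.

2. **A lower bound that ignores program size** (Theorem 5). We bound the number of intermediate results produced on a single negative example, however many are possible over all examples. The bound permits any fixed background oracle that does not inspect the example.

3. **A worst-case boundary of learnability** (Theorem 10). Adding one fixed, known recursive clause to Cohen's learnable class can make learning NP-hard under randomized reductions, whatever efficiently executed definite program the learner outputs.

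The restrictions matter. Hypotheses may not use negation or cut, and running out of time does not count as the answer "no".

Section 2 gives definitions. Sections 3, 4 and 5 prove the three results in order. We then discuss related work and conclude.

## 2. Background

### 2.1 Logic Programs

A *program* is a finite set of definite clauses, possibly with function symbols. We also call this *pure Prolog*. A *Datalog* program has no function symbols.

Following Cohen (1995a), a *database* $DB$ is a set of ground facts. An *extended instance* $(f,D)$ consists of a ground fact $f$ and a finite set $D$ of ground facts, its *description*. A program $H$ *covers* $(f,D)$ if $H\wedge DB\wedge D\vdash f$. We use the terms *closed*, *determinate* and *depth* as in that paper.

A *monotone circuit* has AND gates, OR gates and constants. We identify a set of facts with its characteristic vector. Threshold functions, including majority, have monotone circuits of polynomial size.

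### 2.2 Interpreters

A *deduction system* consists of a possibly infinite set of *items* and a set of *rules*. One item is the *goal*, and some items are *input facts*. A rule derives an item from at most two premises. An item derived from no premises is an *axiom*.

For a set $X$ of input facts, let $Der(X)$ be the least set of items that contains $X$ and is closed under the rules. The system *accepts* $X$ if the goal is in $Der(X)$. It *refutes $X$ within $T$* if it does not accept $X$ and $|Der(X)|\le T$.

The usual ways of running a program are deduction systems. Take as items the clauses, up to renaming of variables and with tags recording their role. The axioms are $H$, $DB$ and the query $\leftarrow f$. The goal is the empty clause.

- **Top-down evaluation** resolves the first literal of a headless item against a program clause or a fact. This is the method of Prolog.
- **Bottom-up evaluation** resolves the first body literal of any item against a unit item.
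- **Tabled evaluation**, or Earley deduction (Pereira & Warren, 1983), applies the bottom-up rule only to active items. The query and all resolvents are active. An active item with first body literal $L$ also activates $C\vartheta$, whenever $\vartheta$ is the most general unifier of $L$ and the head of a program clause $C$.

In each case the goal is derivable from $D$ exactly when $H$ covers $(f,D)$.

A *standard interpreter* explores one of these three systems in any order. It answers "yes" when it finds the goal, and "no" when it has produced every derivable item without finding it. Terms may be stored as graphs with shared subterms. The running time includes reading the input. It is therefore at least the number of items produced, and at least the shared size of each item.

Sections 4 and 5 need less. Call an interpreter *exhaustive* if it associates with each $(H,DB,f)$ a deduction system, independent of $D$, such that

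- it answers "yes" only if the system accepts $D$, and
- it answers "no" within $T$ steps only if the system refutes $D$ within $T$.

Standard interpreters are exhaustive. They remain so if we add a depth bound, or unit-cost built-in predicates that do not depend on $D$. We make no claim about interpreters that prune by subsumption, or that reorder literals after inspecting $D$.

### 2.3 A Model of Learnability

Fix an interpreter. A language is *pac-learnable by programs* if there are a randomized polynomial-time learner and a polynomial time bound $T$ with the following property. For every target and every distribution, with probability at least $1-\delta$, the learner outputs a program that the interpreter runs to the correct answer within $T$ steps on all but an $\epsilon$ fraction of examples.

The polynomials are in $1/\epsilon$, $1/\delta$, and the sizes of the target, the examples, the database and the declaration of available predicates.

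## 3. Compiling a Program into a Monotone Circuit

### 3.1 A Remark on Grounding

A fixed Datalog program becomes a monotone circuit if we assign gates to its ground facts. With function symbols this approach fails, even for very fast computations.

> **Example.** Consider the clauses
>
> walk(X,[X]) ← start(X).
> walk(Y,[Y|P]) ← walk(X,P) ∧ edge(X,Y).
>
> If the graph is a path on $n$ vertices, only $n$ facts about *walk* are derived. Over all such graphs, at least $n!$ different facts are derived. Further clauses may perform an arbitrary computation on the list.

One might instead simulate the memory of the interpreter. However, the address of an item depends on which other items are absent, and a monotone circuit cannot test for absence.

We will use hashing to give each item an address that depends on nothing else. A collision corrupts the simulation, and a monotone circuit cannot switch off a corrupted copy. It can, however, outvote it.

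### 3.2 The Compilation

**Theorem 1** *Fix a standard interpreter. Given $H$, $DB$, $f$, a finite set $\Omega$ of ground facts, and $T$ in unary, one can construct in polynomial time a monotone circuit $C$ such that for all $D\subseteq\Omega$:*

- *if $H$ covers $(f,D)$, then $C(D)=1$;*
- *if the interpreter answers "no" within $T$ steps, then $C(D)=0$.*

The theorem rests on the following lemma.

**Lemma 2** *Consider a deduction system whose items are $S$-bit strings, with at most $S$ input facts and axioms. Suppose a Boolean circuit of size $S$ maps any two items to a list of the conclusions of the rules with those premises, padded with copies of the first item. Then in time polynomial in $S$ and $T$ one can construct a monotone circuit that outputs 0 exactly on the sets refuted within $T$.*

**Proof of lemma:** Treat a single premise as two equal premises. Let $X_0$ consist of $X$ and the axioms. Let $X_{t+1}$ consist of $X_t$ and all conclusions from premises in $X_t$. If $|X_{T+1}|\le T$, the sequence has stopped growing. Hence $X$ is refuted within $T$ exactly when each of $X_0,\dots,X_{T+1}$ has at most $T$ members and omits the goal.

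**Hashing.** Let $b$ be the least prime greater than $S(T+1)^2$. For $u\in\mathbb F_b$ and an item $g=g_1\cdots g_S$, put $h_u(g)=\sum_i g_iu^{i-1}$. Two distinct items collide for fewer than $S$ values of $u$. So for any set of at most $T+1$ items, $h_u$ is injective on that set for more than half of all $u$.

The *sketch* of a set $Z$ of items consists of the bits

$$w[u,v,i,c]=1\iff\text{some }g\in Z\text{ has }h_u(g)=v\text{ and }g_i=c.$$

We call $(u,v)$ a *bucket*. It is occupied when $o[u,v]=w[u,v,1,0]\vee w[u,v,1,1]$ is true. If a bucket holds exactly one item, its $2S$ sketch bits are the bits of that item and their complements. Each bit of the sketch of $X_0$ is a disjunction of inputs and constants.

**One step.** We build a monotone circuit that maps the sketch of $X_t$ to the sketch of $X_{t+1}$, provided $|X_t|\le T$.

Fix an output position $(u',v',i,c)$. Let $F(g,g')$ be true if $g$, or some conclusion from $g$ and $g'$, has hash value $v'$ under $h_{u'}$ and has $i$-th bit $c$. This function has a Boolean circuit of polynomial size. Moving negations to the inputs gives a monotone circuit $\hat F$ in the bits of $g,g'$ and their complements. Define

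$$E_u=\bigvee_{v_1,v_2}\; o[u,v_1]\wedge o[u,v_2]\wedge\hat F\big(w[u,v_1,\cdot,\cdot],\,w[u,v_2,\cdot,\cdot]\big).$$

If $h_u$ is injective on $X_t$, then $E_u$ is the disjunction of $F(g,g')$ over $g,g'\in X_t$. This is the required output bit. Since this holds for more than half of all $u$, the majority of the $E_u$ is exactly that bit.

**Two tests.** From the sketch of $Z$ compute

$$large=\bigvee_u\Big[\sum_v o[u,v]>T\Big],\qquad found=\operatorname*{Maj}_u\ \bigwedge_i w[u,h_u(goal),i,goal_i].$$

For every $Z$, the first bit is true exactly when $|Z|>T$. Indeed, a set that large has $T+1$ members on which some $h_u$ is injective. If $|Z|\le T$, the second bit is true exactly when $Z$ contains the goal, because every injective $h_u$ votes correctly.

Chain $T+1$ steps, and output the disjunction of both tests over all stages. If $X$ is refuted within $T$, every sketch is exact and every test is false. Otherwise take the first $t$ for which $X_t$ is too large or contains the goal. All earlier sets have at most $T$ members, so the sketch of $X_t$ is exact and one of its tests is true. ∎

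**Proof of Theorem 1:** Represent a clause by its graph with all equal subterms merged, numbering nodes and variables in order of first occurrence. This form is unique up to renaming and computable in polynomial time. Unification of graphs also takes polynomial time (Paterson & Wegman, 1978). Hence the rules of the interpreter can be applied to these representations in polynomial time.

Choose a polynomial length sufficient for the axioms, the facts of $\Omega$, and all items of shared size at most $T$. Modify the system so that any longer conclusion is replaced by the goal, and apply Lemma 2.

If $H$ covers $(f,D)$, a derivation of the goal either stays within the length bound or reaches a first item that exceeds it. In both cases the modified system accepts. If the interpreter answers "no" within $T$ steps, no long item is derivable, and the modified system refutes $D$ within $T$. ∎

### 3.3 The Datalog Assumption

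Cohen adopts Datalog mainly for convenience. Theorem 1 shows that, on ordered instances, this loses no query that pure Prolog can answer efficiently.

Fix finitely many input predicates and a query $f$ of arity zero. An *ordered instance* consists of facts about these predicates over $\{1,\dots,n\}$, where $n\ge2$, together with *first*(1), *last*($n$) and all facts *succ*($i,i+1$).

**Corollary 3** *A set of ordered instances is defined by a Datalog program if and only if it is defined by a pure Prolog program that, under some standard interpreter, fails in polynomial time on every ordered instance it does not cover.*

**Proof:** Bottom-up evaluation of a fixed Datalog program takes polynomial time.

Conversely, put the order facts in $DB$. Theorem 1 gives monotone circuits $C_n$ for the set, computable in time polynomial in $n$. Name their gates by tuples of fixed length over $\{1,\dots,n\}$. Every relation on $\{1,\dots,n\}$ computable in time polynomial in $n$ is definable in Datalog from *first*, *succ* and *last* (Papadimitriou, 1985). This applies to the relations describing the gates, wires and inputs of $C_n$. A fixed set of definite clauses then derives the true gates, and derives $f$ from the output gate. ∎

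Monotone circuits for perfect matching on $n$-vertex graphs have size $2^{n^{\Omega(1)}}$ (Cavalar et al., 2025). Theorem 1 gives the following at once.

**Corollary 4** *Suppose a pure Prolog program and a database, both possibly depending on $n$, cover exactly those $n$-vertex graphs, given as edge facts, that have a perfect matching. Then every standard interpreter needs $2^{n^{\Omega(1)}}$ steps to fail on some graph.*

The circuit of Theorem 1 is correct on every example that the interpreter answers correctly within $T$ steps. Thus, for a fixed query and polynomially many possible facts, a learner with Prolog hypotheses can be converted into a learner with monotone circuit hypotheses.

## 4. A Lower Bound for Arbitrary Deduction Systems

### 4.1 Deduction Systems Are Stronger than Circuits

Lemma 2 requires rules that are easy to compute. Without that requirement, no simulation by small circuits is possible.

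> **Example.** Consider a function of $N$ facts that accepts all sets of size above $N/2$, rejects all sets of size below $N/2$, and is arbitrary in between. On sets of size $N/2$, fact $i$ is absent exactly when $N/2$ other facts are present (Berkowitz, 1982).
>
> Use the gates of threshold circuits as items, and derive the goal from "size above $N/2$". Derive the empty string from "size at least $N/2$". Extend a string of length $i-1$ by 1 if fact $i$ is present, and by 0 if $N/2$ other facts are present. Derive the goal from each complete string that should be accepted.
>
> This system refutes every negative input within polynomially many items. By counting, most such functions need Boolean circuits of exponential size.

We therefore give a direct argument that applies to every deduction system.

### 4.2 Hiding a Constraint System

A *constraint system* has a finite set $V$ of *blocks*, each to be assigned a vector in $G=\mathbb Z_q^e$, and a set of *tests*. A test reads at most three coordinates from at most two blocks, and passes or fails.

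Let $k\ge2$. A *strategy of order $2k$* is a nonempty set $\Sigma$ of assignments, each to at most $2k$ blocks, with three properties:

- every restriction of a member is a member;
- every member with fewer than $2k$ blocks can be extended within $\Sigma$ to any further block;
- every member passes all tests whose blocks it assigns.

Fix an integer $m\geq 2$. A *cell* of block $v$ is a pair $(v,j)$ with $1\le j\le m$. A *table* assigns a vector of $G$ to every cell. A *selection* chooses one cell of each block and assigns it a vector of $G$.

A *token* consists of a test, a cell for each block it reads, and a number in $\mathbb Z_q$ for each coordinate it reads. Tokens will be our input facts.

- For a selection $a$, the set $A(a)$ contains one token for each test. That token records the relevant cells and coordinates of $a$.
- For a table $\beta$, the set $B(\beta)$ contains every token whose numbers pass its test after we subtract the corresponding coordinates of $\beta$ at the token's cells.

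### 4.3 The Lower Bound

Selections and tables are drawn uniformly. Put

$$K=(2|V|m|G|^2)^{2k},\qquad r=4\sqrt{km\ln K},\qquad\theta=|V|r/m.$$

**Theorem 5** *Suppose the constraint system has a strategy of order $2k$, that $\theta\le1/2$, and that $1\le T<K$. If a deduction system refutes $B(\beta)$ within $T$ with probability at least $1/K$, then it accepts $A(a)$ with probability at most*

$$1/K+2\theta+3kT\theta^k.$$

**Proof:** Write $Der(\beta)$ for $Der(B(\beta))$. A *pattern* $\tau$ is a set of at most $2k$ cells in distinct blocks, each with a vector of $G$. Subtracting the entries of $\beta$ at those cells gives an assignment $\tau-\beta$ to the blocks of $\tau$.

Say that $\beta$ *supports* $\tau$ if $\tau-\beta\in\Sigma$. It then supports every subpattern of $\tau$. There are at most $K$ pairs $(\tau,s)$ in which $s$ is an assignment to the blocks of $\tau$.

**Removing exceptional tables.** Let $Y$ initially be the set of tables $\beta$ for which $B(\beta)$ is refuted within $T$. For a pair $(\tau,s)$ and an item $g$, define

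$$W(\tau,s,g)=\{\beta\in Y:\tau-\beta=s\text{ and }g\notin Der(\beta)\}.$$

While some such set is nonempty and has probability less than $K^{-3}$, delete it from $Y$.

Consider the deletions made for one pair $(\tau,s)$. They involve distinct items. A table removed in the $j$-th of them survived the previous $j-1$, and so derives those $j-1$ items. Hence there are at most $T+1\le K$ deletions for each pair.

The total probability deleted is therefore less than $1/K$, and $Y$ remains nonempty. Fix this final $Y$. Every nonempty set $W(\tau,s,g)$ now has probability at least $K^{-3}$.

**Forcing.** A pattern *forces* $g$ if $g\in Der(\beta)$ for every $\beta\in Y$ that supports it. Extending a pattern preserves what it forces. A pattern is *critical* for $g$ if it forces $g$ and no proper subpattern does.

A pattern is *live* if some $\beta\in Y$ supports it, and *dead* otherwise. The empty pattern is live. No table in $Y$ derives the goal, so the patterns that force the goal are exactly the dead ones.

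A live pattern forces at most $T$ items. Call an item *relevant* if it is the goal or is forced by a live pattern. There are at most $KT+1\le K^2$ relevant items.

A *pattern of* a table $\gamma$ is a pattern whose vectors are the entries of $\gamma$. A pattern is *on $I$* if its set of blocks is exactly $I$.

**Lemma 6** *With probability at least $1-1/K$, a random table $\gamma$ has the following property. Let $|I|\le2k$, let $\sigma$ be a pattern of $\gamma$ with blocks in $I$, and let $g$ be a relevant item that $\sigma$ does not force. Then there are a table $\beta\in Y$ with $g\notin Der(\beta)$, and at most $r$ cells outside $\sigma$, such that $\beta$ supports every pattern of $\gamma$ on $I$ that extends $\sigma$ and avoids these cells.*

**Proof of lemma:** In a product space with $N$ coordinates, a random point has Hamming distance more than $r$ from a set of probability $\mu$ with probability at most $e^{-r^2/N}/\mu$. To see this, let $d$ be the mean distance from the set. The bounded differences inequality (McDiarmid, 1989) gives $\mu\le e^{-2d^2/N}$, which suffices if $r<d$. If $r\ge d$, it bounds the tail by $e^{-2(r-d)^2/N}$, and we multiply the two bounds.

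Take a nonempty set $W=W(\sigma,s,g)$ with $g$ relevant, where $\sigma$ is for now any pattern. Take also $s'\in\Sigma$, with domain $I$. We ask that some $\beta\in W$ satisfy

$$\gamma(v,j)-\beta(v,j)=s'(v)\tag{1}$$

for all but at most $r$ cells with $v\in I$.

There are at most $2km$ such cells, and the projection of $W$ onto them has probability at least $K^{-3}$. The requirement therefore fails with probability at most $K^3e^{-r^2/(2km)}=K^{-5}$. There are at most $K^4$ choices of $(\sigma,s,g,s')$. So all the requirements hold with probability at least $1-1/K$.

Now let $I,\sigma,g$ be as in the lemma. Since $\sigma$ does not force $g$, some $W(\sigma,s,g)$ with $s\in\Sigma$ is nonempty. Extend $s$ to $s'\in\Sigma$ with domain $I$. Take the table $\beta$ just obtained, and the cells at which (1) fails. None of them is in $\sigma$, because $\sigma-\beta=s$. A pattern $\tau$ of $\gamma$ on $I$ that avoids them has $\tau-\beta=s'$, and is supported. ∎

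**Counting critical patterns.** Fix a table $\gamma$ with the property of Lemma 6, and a set $I$ of at most $2k$ blocks. Consider the patterns of $\gamma$ on $I$ that extend a given pattern $\sigma$ by $j$ cells.

**Claim 1.** For each relevant item $g$, at most $r^j$ of them are critical for $g$.

**Claim 2.** At most $(j+1)Tr^j$ of them are live and critical for some item.

Both claims are clear for $j=0$. Let $j>0$, and use induction.

For Claim 1, there is nothing to count if $\sigma$ forces $g$. Otherwise apply Lemma 6. A pattern that avoids the $r$ cells does not force $g$. So every pattern counted extends $\sigma$ together with one of these cells, and there are at most $r\cdot r^{j-1}$ of them.

For Claim 2, there is nothing to count if $\sigma$ is dead. Otherwise apply Lemma 6 to the goal. The patterns that avoid the $r$ cells are all supported by one table $\beta\in Y$. Every item they force is therefore relevant and lies in $Der(\beta)$, which has at most $T$ members. By Claim 1 they contribute at most $Tr^j$. By induction the remaining patterns contribute at most $r\cdot jTr^{j-1}$. This proves the claim.

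**Following a derivation.** Draw a selection $a$ by drawing a table $\gamma$ and then choosing one cell of each block uniformly. Suppose $\gamma$ has the property of Lemma 6.

A given pattern of $\gamma$ with $\ell$ cells lies in $a$ with probability $m^{-\ell}$. There are at most $|V|^\ell$ sets of $\ell$ blocks. Applying the claims with $\sigma$ empty gives two bounds.

- The probability that $a$ contains a dead pattern is at most $\sum_{\ell\ge1}\theta^\ell\le2\theta$. Here we use that a minimal dead pattern is nonempty and critical for the goal.
- The probability that $a$ contains a live critical pattern with more than $k$ cells is at most $(2k+1)T\sum_{\ell>k}\theta^\ell\le3kT\theta^k$.

Suppose neither event occurs. We show by induction on derivations that each item of $Der(A(a))$ is forced by a pattern in $a$ with at most $k$ cells.

A token of $A(a)$ is forced by the restriction of $a$ to the blocks of its test, because members of $\Sigma$ pass that test. For a rule, take the union of the patterns that force its premises. The union has at most $2k$ cells and forces the conclusion. A minimal subpattern forcing the conclusion is live and critical, so it has at most $k$ cells.

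Only dead patterns force the goal. Hence $A(a)$ is not accepted. ∎

Claim 2 is the step that removes any dependence on the size of the deduction system.

## 5. Learning Two Recursive Clauses

### 5.1 The Language

Let $DB=\{p(top)\}$. The declaration allows $p(+)$, the determinate modes $left(+,-)$, $right(+,-)$ and $next(+,-)$, and a list of further unary predicates. For a subset $U$ of this list, let $P_U$ be the program

$$p(X)\leftarrow left(X,Y)\wedge right(X,Z)\wedge p(Y)\wedge p(Z).$$

$$p(X)\leftarrow next(X,Y)\wedge\bigwedge_{t\in U}t(X)\wedge p(Y).$$

Call this language family TwoRec. Both clauses are closed, determinate and of depth one. Each alone belongs to a class that is identifiable from equivalence queries (Cohen, 1995a, Theorem 7). Only the set $U$ is unknown.

### 5.2 Encoding a Formula

Let $\varphi$ be a 3-CNF formula in variables $z_1,\dots,z_n\in\{-1,+1\}$. Let $k$ be at least $n$, at least the number of clauses, and at least a sufficiently large absolute constant. Put $q=6k$ and $m=k^{10}$. Repeat clauses so that they are indexed by $\mathbb Z_q$.

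Our constraint system simplifies one of Atserias and Müller (2020). It describes a narrow graph that claims to enumerate all assignments and to find a false clause for each.

The blocks are the pairs $(i,c)$ with *level* $0\le i\le n$ and $c\in\mathbb Z_q$. Each block has coordinates $bit_1,\dots,bit_n$, $ptr_{-1}$ and $ptr_{+1}$.

For each block $u$ of level $i<n$, each $b=\pm1$ and each $u'=(i+1,c)$, we have these tests:

- **(T1)** for each $j\le i$: if $ptr_b(u)=c$, then $bit_j(u')=bit_j(u)$;
- **(T2)** if $ptr_b(u)=c$, then $bit_{i+1}(u')=b$.

For each block $u$ of level $n$, we have these tests:

- **(T3)** for each $j$: $bit_j(u)\in\{-1,+1\}$;
- **(T4)** for each $c$ and each literal "$z_j=b$" of clause $c$: if $ptr_{+1}(u)=c$, then $bit_j(u)=-b$.

**Lemma 7** *If $\varphi$ is unsatisfiable, this system has a strategy of order $2k$.*

**Proof:** A block $u$ of level $i<n$ points to the blocks $(i+1,ptr_b(u))$, for $b=\pm1$. Given an assignment to at most $2k$ blocks, we try to label the assigned blocks and the blocks they point to. A block of level $i$ receives a string in $\{-1,+1\}^i$. Put the assignment in $\Sigma$ if some labeling satisfies the following for every assigned block $u$:

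- the bits of $u$ are its label, padded with $+1$;
- if $u$ has level less than $n$, its $b$-pointer leads to a block whose label is that of $u$ followed by $b$;
- if $u$ has level $n$, its label falsifies clause $ptr_{+1}(u)$.

This family contains the empty assignment and is closed under restriction. Its members pass all tests whose blocks they assign.

Suppose fewer than $2k$ blocks are assigned, so that at most $6k-3$ are labeled. To assign a further block $u$, first give it an arbitrary label if it has none, and set its bits accordingly. If its level is less than $n$, point it to two unlabeled blocks of the next level and label them as required. Such blocks exist because $q=6k$. If its level is $n$, choose a clause that its label falsifies. ∎

**Lemma 8** *In time polynomial in $k$ one can construct a monotone circuit $C_\varphi(X,z)$, whose inputs are the tokens and the $2n$ literals "$z_j=b$", with the following property. If $z$ satisfies $\varphi$, then $C_\varphi(A(a),z)=1$ for every selection $a$, and $C_\varphi(B(\beta),z)=0$ for every table $\beta$.*

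**Proof:** See Appendix A. ∎

The idea is to follow the pointers chosen by $z$. The circuit cannot remember the whole vector of a block. Instead it remembers an inner product with $z$, which has only $q$ possible values and commutes with subtracting a table.

### 5.3 The Hardness Result

**Theorem 9** *For $\varphi$ and $k$ as above, there is a distribution on labeled extended instances, which can be sampled in time polynomial in $k$, such that:*

- *if $\varphi$ is satisfiable, some program in TwoRec labels every example correctly;*
- *if $\varphi$ is unsatisfiable, then every program, under every exhaustive interpreter, returns the correct label within $2^k$ steps with probability at most $1/2+2/k$.*

**Proof:** Give $C_\varphi$ fan-in two, and declare unary predicates $t_{j,b}$ for $j\le n$ and $b=\pm1$. Introduce a constant for each node of the circuit. Use $top$ for the constant true, and a constant with no facts for the constant false. For a set $X$ of tokens, the description $D_X$ contains the following facts.

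| Node $g$ | Facts |
|---|---|
| $g_1\wedge g_2$ | $left(g,g_1)$, $right(g,g_2)$ |
| $g_1\vee g_2$ | $left(g,g_1)$, $right(g,g_1)$, $next(g,g_2)$, and every $t_{j,b}(g)$ |
| literal "$z_j=b$" | $next(g,top)$, and every $t_{j',b'}(g)$ except $t_{j,-b}(g)$ |
| token | $right(g,top)$, and also $left(g,top)$ if the token is in $X$ |

All three binary relations are functional. Let $f=p(g_{out})$, where $g_{out}$ is the output node. For $U=\{t_{j,z_j}:j\le n\}$, induction on the circuit shows that $P_U$ covers $(f,D_X)$ exactly when $C_\varphi(X,z)=1$.

With probability $1/2$, output $(f,D_{A(a)})$ as a positive example. Otherwise output $(f,D_{B(\beta)})$ as a negative example. Lemma 8 gives the first assertion.

Now let $\varphi$ be unsatisfiable. We have $|V|=O(k^2)$ and $\ln K=O(k^2\log k)$. Hence $\theta=O(k^{-3/2}\sqrt{\log k})$, which is at most $1/k$ for large $k$.

Take the deduction system of any program and exhaustive interpreter. Make the facts common to all descriptions into axioms, and identify the remaining facts with tokens. Apply Lemma 7 and Theorem 5 with $T=2^k$. Either less than a $1/K$ fraction of the negative examples is refuted within $T$, or the fraction of positive examples accepted is at most

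$$1/K+2/k+3k(2/k)^k\le3/k.$$

In both cases the probability of a correct answer is at most $1/2+2/k$. ∎

**Theorem 10** *If TwoRec is pac-learnable by programs under an exhaustive interpreter that is implemented by an algorithm, then NP = RP. Conversely, if NP = RP, then TwoRec is pac-learnable under bottom-up evaluation, with hypotheses from TwoRec.*

**Proof:** Given $\varphi$, run the learner on the distribution of Theorem 9 with $\epsilon=\delta=1/10$. Reject if it exceeds its polynomial time bound or outputs no program. Otherwise run its hypothesis on a large constant number of fresh examples, allowing the promised polynomial number of steps for each. For large $k$ this number is below $2^k$. Accept if at least three quarters of the answers are correct.

If $\varphi$ is satisfiable, then with probability at least $9/10$ the hypothesis has accuracy at least $9/10$. If not, every hypothesis has accuracy at most $1/2+2/k$. Thus satisfiability is in BPP, which implies NP = RP (Ko, 1982).

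For the converse, each $P_U$ can be evaluated bottom-up in polynomial time. Finding a set $U$ consistent with a sample is therefore an NP search problem, and is solvable in randomized polynomial time if NP = RP. With $d$ declared unary predicates there are $2^d$ hypotheses. So a consistent one generalizes from $O((d+\log(1/\delta))/\epsilon)$ examples (Blumer et al., 1987). ∎

## 6. Related Work

Afrati, Cosmadakis and Yannakakis (1995) used monotone circuits to limit the power of Datalog. That approach relies on there being polynomially many ground facts. Shapiro (1984) related the dimensions of proofs in logic programs to alternating computation. Theorem 1 concerns instead the total cost of a failed search, and we know of no earlier result that bounds this cost by monotone circuit size in the presence of function symbols.

The ingredients of Lemma 2 have precedents. Berkowitz (1982) simulated negation on inputs of fixed weight. Hashing is used to isolate elements in color-coding (Alon, Yuster, & Zwick, 1995) and in invertible Bloom lookup tables (Goodrich & Mitzenmacher, 2011). Majority votes over partly corrupted copies appear in hazard-free circuits (Ikenmeyer et al., 2019).

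The closest learning result is due to Cavalar, de Rezende, Gray and Santhanam (2026). Assuming the randomized exponential time hypothesis, they show that learning monotone formulas of size $n$ by monotone circuits of size $n^{(\log n)^{1-\alpha}}$ takes time $n^{\Omega(\log n)}$, for every $\alpha>0$. We follow their plan of combining the Atserias–Müller construction with a lifting theorem. Their targets are simpler than ours. Theorem 10 needs only NP ≠ RP and allows arbitrary definite programs as hypotheses. Theorem 1 also carries their result over to polynomial-time learners with Prolog hypotheses.

The sets $A(a)$ and $B(\beta)$ adapt the lifting construction of Garg, Göös, Kamath and Sokolov (2020). Göös, Koroth, Mertz and Pitassi (2020) describe the difficulty of lifting blocks with many bits to monotone circuits. We address it by subtracting a table entry from a freely chosen vector. The removal of exceptional tables and Claim 1 descend from Razborov's (1985) method of approximations; see also Lovett et al. (2022). Those arguments charge an error to every gate, which is not possible when there are infinitely many items. Strategies, and the local consistency circuit of Appendix A, are familiar from constraint satisfaction (Feder & Vardi, 1998).

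Within inductive logic programming, ten Cate, Funk, Jung and Lutz (2024) survey and strengthen worst-case results in which the hypothesis is a conjunctive query. Cohen's (1995b) results apply to all efficiently evaluable hypotheses, including those with negation, under cryptographic assumptions or the assumed hardness of DNF.

## 7. Conclusions

When examples are sets of facts, function symbols and invented predicates give an efficient negation-free hypothesis little additional power. Under the standard interpreters, the hypothesis can be compiled into a monotone circuit. Under any exhaustive interpreter, finding one for a simple two-clause recursive target is NP-hard under randomized reductions.

These results have three limits. First, they do not extend to hypotheses with negation. Our hard positive and negative examples differ in size, so a non-monotone test separates them easily. Applebaum, Barak and Xiao (2008) give evidence that reductions of this kind cannot handle arbitrary hypotheses. Second, we have not analyzed evaluation with subsumption. Third, our hard target has a clause with two recursive calls. We have not shown that NP ≠ RP alone makes Cohen's basecase oracle necessary for one linear recursive clause and one base clause.

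## Appendix A. Additional Proofs

**Proof of Lemma 8:** A *probe* of a block $u$ is one of its coordinates, or a symbol $sum_j(u)$ with $0\le j\le n$. For a given $z$, the latter denotes the linear function $\sum_{i\le j}z_i\,bit_i(u)$.

A *window* is a set of at most seven probes. A *view* of a window chooses a cell for each block involved and a number in $\mathbb Z_q$ for each probe. Two views *agree* if they choose the same cells for common blocks and the same numbers for common probes. There are polynomially many views.

For a view $\omega$, let $ok(\omega)$ be the conjunction of these conditions:

1. For every test whose coordinates lie in the window, the token determined by $\omega$ is in $X$.
2. The number of each probe $sum_0(u)$ in the window is 0.
3. The numbers satisfy $sum_j(u)=sum_{j-1}(u)+z_j\,bit_j(u)$ whenever these three probes lie in the window.

Each equation in condition 3 is the disjunction of the literals "$z_j=b$" for which it holds. Thus $ok(\omega)$ is monotone in the inputs. Define

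$$g_0(\omega)=ok(\omega),\qquad g_{t+1}(\omega)=ok(\omega)\wedge\bigwedge_{Q}\ \bigvee_{\omega'}g_t(\omega'),$$

where $Q$ ranges over windows, and $\omega'$ over the views of $Q$ that agree with $\omega$. The output of $C_\varphi$ is $g_{3n+1}$ of the empty view.

**Selections are accepted.** A selection $a$ gives a view of every window, by evaluating the probes on its vectors. These views agree with one another and satisfy $ok$ on $A(a)$. By induction on $t$, all their gates are true.

**Tables are rejected.** Let $z$ satisfy $\varphi$, and suppose the circuit accepts $B(\beta)$. In a view, define the *reading* of a probe to be its number minus the value of the probe on the entry of $\beta$ at the chosen cell.

Agreeing views have equal readings on common probes. If $ok(\omega)$ holds, then by the definition of $B(\beta)$ the readings pass every test in the window. By linearity, they also satisfy conditions 2 and 3.

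The recurrence therefore lets us visit any $3n+1$ windows, chosen adaptively. At each visit we obtain readings with these properties, equal to the previous readings on common probes. We use these visits to reach a contradiction.

Begin with $\{sum_0(u)\}$ for a block $u$ of level 0. Its reading is 0.

Suppose we hold a block $u$ of level $i<n$ for which $sum_i(u)$ reads $i$. Put $b=z_{i+1}$ and visit $\{sum_i(u),ptr_b(u)\}$. Let $u'$ be the block of level $i+1$ named by the reading of the pointer. Next visit

$$\{sum_i(u),\ ptr_b(u),\ sum_i(u'),\ bit_{i+1}(u'),\ sum_{i+1}(u')\}.$$

By (T2), $bit_{i+1}(u')$ reads $z_{i+1}$. If $sum_i(u')$ reads $i$, then $sum_{i+1}(u')$ reads $i+1$, and we continue from $u'$.

Otherwise $sum_i(u)$ and $sum_i(u')$ have different readings. For $j=i,\dots,1$, visit the window containing $ptr_b(u)$ and the probes $sum_j$, $bit_j$ and $sum_{j-1}$ of both blocks. By (T1), the two bits have equal readings, so the difference between the sums persists. It reaches $sum_0$, contradicting condition 2.

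Thus we arrive at a block $u$ of level $n$ for which $sum_n(u)$ reads $n$. For $j=n,\dots,1$, visit

$$\{ptr_{+1}(u),\ sum_j(u),\ bit_j(u),\ sum_{j-1}(u)\}.$$

The pointer keeps one reading $c$ throughout. Let $y_j$ be the reading of $bit_j(u)$. By (T3), $y_j=\pm1$. By (T4), $y$ falsifies clause $c$. Conditions 2 and 3 give

$$\sum_j(1-z_jy_j)\equiv0\pmod q.$$

This sum lies between 0 and $2n<q$, so $y=z$. But $z$ satisfies clause $c$, a contradiction. Every case uses at most $3n+1$ visits. ∎
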